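\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\usepackage{hyperref}

\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{A Short Analysis of the Fast Exact Algorithm for the Airplane Refueling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of an Exact Algorithm for Airplane Refueling}
\institute{}
\maketitle

\begin{abstract}
The airplane refueling problem asks for an order of $n$ jobs that maximizes $\sum w_j/C_j$.
Li, Hu, Luo and Cui showed that their recursive algorithm solves it with $\bigO(n^2(\log n+K))$ arithmetic operations,
where $K$ counts the schedules that obey the dominance rule of V\'asquez.
We give a short proof of this theorem.
Once the rule is expressed through a total order on the jobs that varies with time,
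the central case analysis of the original proof becomes a single use of transitivity,
and the bound follows from an exact recurrence for $K$.
We also prove the dominance rule, ties included, so the argument depends on no outside result.
\keywords{Scheduling \and Dominance properties \and Exact algorithms.}
\end{abstract}

\section{Introduction}

In a puzzle of Gamow and Stern \cite{gamow}, several airplanes take off together, pass fuel to one another in flight, and leave the formation one at a time.
The \emph{airplane refueling problem} is to choose the order of leaving that carries the final airplane farthest.

\subsubsection{Problem definition}
We consider the general version \cite{woeginger}, in which airplane $j$ holds $w_j\ge 0$ units of fuel and burns them at rate $p_j>0$.
Listing the airplanes in reverse order of leaving gives a scheduling problem \cite{vasquez}.
There is a set $J$ of $n$ jobs with weights $w_j$ and processing times $p_j$.
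A \emph{schedule} $S$ runs them in some order from time $0$, without idle time.
Job $j$ starts at $t_j$ and completes at $C_j=t_j+p_j$, and we maximize the \emph{value}
\[
F(S)=\sum_{j} \frac{w_j}{C_j}.
\]
A \emph{subproblem} $(I,t)$ is the same problem for a set $I\subseteq J$ started at time $t\ge0$.
We write $p(I)=\sum_{j\in I}p_j$.
In running times, arithmetic operations and comparisons have unit cost.

\subsubsection{Dominance properties}
Which of two adjacent jobs should go first depends only on the two jobs and on the time at which the pair starts.
This is called local dominance.
V\'asquez \cite{vasquez} showed that local dominance throughout a suitable time interval also forces the order of two jobs that are not adjacent.
Following Li, Hu, Luo and Cui \cite{li}, we call a schedule \emph{potential} if it obeys all these constraints (Definition~\ref{def:potential}).

\subsubsection{Related work}
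The main theorem of Li et al.\ \cite[Theorem~3]{li} says that their algorithm \textsc{FastSchedule} finds an optimal schedule in $\bigO(n^2(\log n+K))$ time, where $K$ is the number of potential schedules.
Their proof, the only one we know of, uses the theorem of V\'asquez and eight lemmas.
Its central step \cite[Lemma~7]{li} compares the crossing times of three priority functions in five subcases.

Dominance for the costs $\sum w_jC_j^\beta$ is studied in \cite{bansal,durr}, and precedence criteria for airplane refueling also in \cite{lin}.
Gamzu and Segev \cite{gamzu} gave a polynomial-time approximation scheme,
and Lomachenko and Enikeev \cite{lomachenko} showed that the greedy schedule attains at least half the optimum.
A recent preprint of Harks \cite{harks} shows that the decision problem is NP-complete.

\subsubsection{Our contribution}
We give a simpler proof of the theorem of Li et al., for the same algorithm and with the same bound.
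The algorithm, the auxiliary function $\varphi$ and the idea of splitting a schedule at the job $\alpha$ of highest priority are theirs.

We read the dominance rule as asking for a \emph{witness}: a job may precede another if it has the higher priority at some moment in a certain window.
Suppose that $\alpha$ starts at time $\tau$, that $j$ runs before it and $k$ after it, and that both pairs containing $\alpha$ obey the rule.
Then at time $\tau-p_j$ job $j$ outranks $\alpha$ and $\alpha$ outranks $k$, so this moment is a witness for $j$ and $k$.
Li et al.\ also compare $j$ with $k$ through $\alpha$ in two of their subcases.
The point of the moment $\tau-p_j$ is that it always lies in the window, which makes the cases unnecessary.
The resulting Lemma~\ref{lem:split} and the recurrence it yields replace Lemmas 2--8 of \cite{li}.

Li et al.\ quote the dominance rule from \cite{vasquez}.
We include a direct proof, which also covers ties, to make the paper self-contained.
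That proof is a block exchange argument of the kind used in \cite[Section~6]{bansal}, and we claim no novelty for its method.
The first inequality in its Case~1 also appears in \cite{lomachenko}.

\subsubsection{Organization}
Section~\ref{sec:prelim} states and proves the dominance rule.
Section~\ref{sec:lemmas} decomposes and counts the potential schedules.
Section~\ref{sec:algorithm} deduces the main theorem, and Section~\ref{sec:conclusions} reviews what the proof uses.

\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Auxiliary function}
Number the jobs so that $p_1\ge p_2\ge\dots\ge p_n$.
As in \cite{li}, the priority of job $j$ at time $s\ge0$ is
\[
\varphi_j(s)=\frac{w_j}{p_j(p_j+s)}.
\]
Write $i\prec_s j$ if $\varphi_i(s)>\varphi_j(s)$, or if $\varphi_i(s)=\varphi_j(s)$ and $i<j$.
For each $s$ this is a strict total order on $J$.

\begin{lemma}
\label{lem:once}
As $s$ increases, the order of two jobs under $\prec_s$ changes at most once.
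If it changes, there is a first time at which the new order holds.
\end{lemma}

\begin{proof}
For $i<j$, the relation $i\prec_s j$ means $\frac{w_i}{p_i}\cdot\frac{p_j+s}{p_i+s}\ge\frac{w_j}{p_j}$.
The left side is continuous in $s$, and it is nondecreasing because $p_i\ge p_j$.
\qed
\end{proof}

If $j$ overtakes $i$ at a positive time, denote this time by $t^*_{ij}$.
Solving $\varphi_i=\varphi_j$ gives $t^*_{ij}=(w_jp_i^2-w_ip_j^2)/(w_ip_j-w_jp_i)$.
In all other cases put $t^*_{ij}=\infty$.
By Lemma~\ref{lem:once},
\begin{equation}
\label{eq:cross}
\text{if } i\prec_t j \text{ and } s\ge t, \text{ then}\qquad j\prec_s i \iff s\ge t^*_{ij}.
\end{equation}

\subsubsection{Dominance rule}
The rule places one condition on each pair of jobs.

\begin{definition}[Potential schedule]
\label{def:potential}
Let $i$ run before $j$ in a schedule of a subproblem.
The \emph{window} of the pair $(i,j)$ is the interval $[t_i,\,t_j-p_i]$.
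A \emph{witness} for the pair is a time $s$ in its window with $i\prec_s j$.
The schedule is \emph{potential} if every such pair has a witness.
\end{definition}

This restates the rule of \cite[Corollary~1]{li}.
There, $j$ dominates $i$ on the interval $\{s: j\prec_s i\}$,
and running $i$ before $j$ is a violation when $[t_i,t_j-p_i]$ lies inside that interval.
(The corollary omits pairs of equal weight. Including them can only reduce the number of potential schedules, so it does not weaken the time bound.)

\begin{theorem}[after V\'asquez \cite{vasquez}]
\label{thm:dominance}
Some optimal schedule of $J$ is potential.
\end{theorem}

\begin{proof}
Let $S$ be the optimal schedule whose sequence of job numbers is lexicographically smallest.
Suppose that $S=AiBjD$, where the blocks $A,B,D$ may be empty, and that $j\prec_s i$ throughout the window $[t,u]$ of $(i,j)$.
Put
\[
a=p_i,\qquad b=p_j,\qquad P=p(B)=u-t,\qquad E=C_j=u+a+b.
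\]
Every $k\in B$ satisfies $a<C_k\le u+a$.
Shifting $B$ by $d\ge -a$ adds $-d\,g(d)$ to its value, where
\[
g(d)=\sum_{k\in B}\frac{w_k}{C_k(C_k+d)}.
\]
Hence exchanging $i$ and $j$ adds $\Delta-(b-a)\,g(b-a)$ to $F$, where
\begin{align}
\Delta&=w_j\Big(\frac1{t+b}-\frac1E\Big)-w_i\Big(\frac1{t+a}-\frac1E\Big)\notag\\
&=\frac{ab+bP}{E}\,\varphi_j(t)-\frac{ab+aP}{E}\,\varphi_i(t)\label{eq:left}\\
&=\Big(\frac{ab}{E}+\frac{bP}{t+b}\Big)\varphi_j(u)-\Big(\frac{ab}{E}+\frac{aP}{t+a}\Big)\varphi_i(u).\label{eq:right}
\end{align}
We compare values of $g$ term by term, using $\frac{x+z}{y+z}\le\frac xy$ for $x\ge y>0$ and $z\ge0$.

\smallskip\noindent\emph{Case 1: $j<i$.}
Then $b\ge a$ and $\varphi_j(t)\ge\varphi_i(t)$.
Since $ABijD$ is no better than $S$, we have $a\,g(-a)\le w_i\big(\frac1{t+a}-\frac1{u+a}\big)$.
Together with $\frac{E}{C_k+b-a}\le\frac{u+a}{C_k-a}$, this gives
\[
E\,g(b-a)\le(u+a)\,g(-a)\le P\varphi_i(t).
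\]
So \eqref{eq:left} yields $\Delta\ge(b-a)P\varphi_i(t)/E\ge(b-a)\,g(b-a)$.
The exchange therefore produces a lexicographically smaller optimal schedule, a contradiction.

\smallskip\noindent\emph{Case 2: $i<j$.}
Then $a\ge b$ and $\varphi_j(u)>\varphi_i(u)$.
Since $AijBD$ is no better than $S$, we have $b\,g(b)\ge w_j\big(\frac1{t+a+b}-\frac1E\big)$.
Together with $\frac{E}{C_k+b}\le\frac{u+b}{C_k+b-a}$, this gives
\[
g(b-a)\ge\frac{E\,g(b)}{u+b}\ge\frac{P\varphi_j(u)}{t+a+b}.
\]
As $\frac a{t+a}-\frac b{t+b}=\frac{(a-b)t}{(t+a)(t+b)}\le\frac{a-b}{t+a+b}$, equation \eqref{eq:right} yields
\[
-\Delta<\Big(\frac a{t+a}-\frac b{t+b}\Big)P\varphi_j(u)\le(a-b)\,g(b-a).
\]
The exchange therefore increases $F$, again a contradiction.
\qed
\end{proof}

\section{Technical lemmas}
\label{sec:lemmas}

Fix a subproblem $(I,t)$ with $I\ne\emptyset$, and let $\alpha$ be the first job of $I$ under $\prec_t$.
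A \emph{split} is an ordered partition $(L,R)$ of $I\setminus\{\alpha\}$ into two possibly empty sets,
to be run before and after $\alpha$.
It starts $\alpha$ at time $\tau=t+p(L)$.
Call the split \emph{admissible} if
\begin{equation}
\label{eq:admissible}
t^*_{\alpha j}\le\tau-p_j\ \text{ for all } j\in L
\qquad\text{and}\qquad
\tau<t^*_{\alpha k}\ \text{ for all } k\in R.
\end{equation}

\begin{lemma}
\label{lem:split}
Let $(L,R)$ be a split, and let $S_L$ and $S_R$ be schedules of $(L,t)$ and $(R,\tau+p_\alpha)$.
The schedule $S_L\,\alpha\,S_R$ of $(I,t)$ is potential if and only if
the split is admissible and both $S_L$ and $S_R$ are potential.
\end{lemma}

\begin{proof}
A pair inside $L$ or inside $R$ has the same window in the whole schedule as in its own part.
For $j\in L$ the window of $(j,\alpha)$ ends at $\tau-p_j$, and for $k\in R$ the window of $(\alpha,k)$ begins at $\tau$.
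So by \eqref{eq:cross}, the pairs containing $\alpha$ all have witnesses exactly when \eqref{eq:admissible} holds.

It remains to show that \eqref{eq:admissible} gives a witness to every pair $(j,k)\in L\times R$.
Take $s=\tau-p_j$.
It lies in the window, since $t_j+p_j\le\tau\le t_k$.
By \eqref{eq:admissible} we have $t^*_{\alpha j}\le s<t^*_{\alpha k}$, so $j\prec_s\alpha\prec_s k$ by \eqref{eq:cross}.
\qed
\end{proof}

Let $K(I,t)$ be the number of potential schedules of $(I,t)$.
In particular $K(\emptyset,t)=1$.

\begin{lemma}
\label{lem:count}
Every subproblem satisfies $K(I,t)\ge1$, and for $I\neq\emptyset$,
\[
K(I,t)=\sum_{(L,R)\ \mathrm{admissible}}K(L,t)\,K(R,\tau+p_\alpha).
\]
\end{lemma}

\begin{proof}
Each schedule determines its split, so the identity follows from Lemma~\ref{lem:split}.
The split with $L=\emptyset$ has $\tau=t$ and is admissible by \eqref{eq:cross}.
Hence $K(I,t)\ge1$ by induction on $|I|$.
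\qed
\end{proof}

\section{Algorithm}
\label{sec:algorithm}

\subsection{The exact algorithm of Li, Hu, Luo and Cui}

Algorithm~\ref{alg:fast} is the algorithm of \cite{li} in our notation.\footnote{The
pseudocode printed in \cite{li} counts $p_\alpha$ in the start time of $\alpha$ and omits $t$ from its completion time.
We use the start time derived in Lemma~5 of that paper.
We do not discard breakpoints $c_q$ beyond the end of the subproblem, as they never pass the test,
and we need no separate base case for a single job.}
It uses the union of the \emph{banned intervals} of $\alpha$,
\[
B_\alpha=\bigcup_{j\in I\setminus\{\alpha\}}[\,t^*_{\alpha j},\ t^*_{\alpha j}+p_j),
\]
in which an interval with $t^*_{\alpha j}=\infty$ is empty.
The initial call is $\textsc{FastSchedule}(J,0)$.

\begin{algorithm}[ht]
\caption{Fast Schedule \cite{li}}
\label{alg:fast}
\begin{algorithmic}[1]
\Require{A subproblem $(I,t)$.}
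\Ensure{The largest value of a potential schedule of $(I,t)$, and such a schedule.}
\Function{FastSchedule}{$I,t$}
  \If{$I=\emptyset$}
    \State \Return $(0,[\,])$
  \EndIf
  \State $\alpha\gets$ the first job of $I$ under $\prec_t$
  \State list $I\setminus\{\alpha\}$ as $j_1,\dots,j_m$ so that $c_q=t^*_{\alpha j_q}+p_{j_q}$ is nondecreasing in $q$ \label{line:list}
  \State $c_0\gets t$,\quad $c_{m+1}\gets\infty$,\quad $v\gets-\infty$
  \For{$q=0,\dots,m$}
    \State $L\gets\{j_1,\dots,j_q\}$,\quad $R\gets\{j_{q+1},\dots,j_m\}$,\quad $\tau\gets t+p(L)$
    \If{$c_q\le\tau<c_{q+1}$ and $\tau\notin B_\alpha$} \label{line:test}
      \State $(v_L,S_L)\gets$ \Call{FastSchedule}{$L,t$}
      \State $(v_R,S_R)\gets$ \Call{FastSchedule}{$R,\tau+p_\alpha$}
      \State $v'\gets v_L+w_\alpha/(\tau+p_\alpha)+v_R$
      \If{$v'>v$}
        \State $(v,S)\gets(v',\,S_L\,\alpha\,S_R)$
      \EndIf
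    \EndIf
  \EndFor
  \State \Return $(v,S)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:correct}
Every call of Algorithm~\ref{alg:fast} with $I\neq\emptyset$ branches exactly on the admissible splits,
and the initial call returns an optimal schedule.
\end{theorem}

\begin{proof}
The first condition in line~\ref{line:test} says that $L$ consists exactly of the jobs $j\in I\setminus\{\alpha\}$ with $t^*_{\alpha j}+p_j\le\tau$.
Every admissible split has this property, so its set $L$ is one of the prefixes tried.
Given this property, $\tau\notin B_\alpha$ says that $\tau<t^*_{\alpha k}$ for all $k\in R$.
Thus the test is equivalent to \eqref{eq:admissible}.

The value of $S_L\,\alpha\,S_R$ is the sum of the values of its three parts.
So by Lemmas~\ref{lem:split} and~\ref{lem:count} and induction on $|I|$, each call returns a best potential schedule of its subproblem.
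For $(J,0)$ that schedule is optimal by Theorem~\ref{thm:dominance}.
\qed
\end{proof}

\begin{remark}
The union $B_\alpha$ in \cite{li} can also be read as ranging over all of $J\setminus\{\alpha\}$.
This gives the same branches.
By Lemmas~\ref{lem:split} and~\ref{lem:count}, each branch of Algorithm~\ref{alg:fast} extends to a potential schedule of $J$.
No such schedule has $t^*_{\alpha j}\le t_\alpha<t^*_{\alpha j}+p_j$,
since $\alpha$ and $j$ would then lack a witness in either order.
\end{remark}

\subsection{Running time of Algorithm~\ref{alg:fast}}

\begin{theorem}[Li, Hu, Luo and Cui \cite{li}]
\label{thm:main}
On every instance with $n$ jobs and $K=K(J,0)$ potential schedules,
Algorithm~\ref{alg:fast} computes an optimal schedule in $\bigO(n^2(\log n+K))$ time, with unit-cost arithmetic.
\end{theorem}

\begin{proof}
Optimality is Theorem~\ref{thm:correct}.
Before the initial call, sort the other jobs by $t^*_{ij}+p_j$ for each $i\in J$.
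This takes $\bigO(n^2\log n)$ time.
A call then finds $\alpha$, and filters the list of $\alpha$ to obtain the list in line~\ref{line:list}, in $\bigO(n)$ time.
In the form \eqref{eq:admissible}, the test reads $c_q\le\tau<\min_{r>q}t^*_{\alpha j_r}$, with $\min\emptyset=\infty$.
So prefix sums and suffix minima decide all tests of the call in $\bigO(n)$ time.
The sets $L,R$ are built, and schedules are copied, only for accepted splits.
We charge this $\bigO(n)$ work to the two calls that the split creates.
Each call thus costs $\bigO(n)$.

Let $N(I,t)$ be the number of calls in the recursion tree of $(I,t)$.
We show by induction on $|I|$ that
\[
N(I,t)\le(2|I|+1)\,K(I,t).
\]
For $I=\emptyset$ both sides equal $1$.
Otherwise consider an admissible split, and put $K_L=K(L,t)$ and $K_R=K(R,\tau+p_\alpha)$.
Both are at least $1$, and $|L|+|R|=|I|-1$.
Hence the two subtrees of this split contain at most
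\[
(2|L|+1)K_L+(2|R|+1)K_R\le 2|I|\,K_LK_R
\]
calls.
Summing with Lemma~\ref{lem:count} gives $N(I,t)\le1+2|I|\,K(I,t)\le(2|I|+1)K(I,t)$.
So there are at most $(2n+1)K$ calls, and together they cost $\bigO(n^2K)$.
\qed
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The bound of Li et al.\ comes from a product structure.
Once an admissible split is chosen, a pair of jobs on opposite sides of $\alpha$ has a witness however the two sides are arranged.
The proof of this fact uses only that the jobs are totally ordered at each time and that two jobs change places at most once.
The particular form of the objective $\sum w_j/C_j$ is needed only for Lemma~\ref{lem:once}, the formula for $t^*_{ij}$, and Theorem~\ref{thm:dominance}.

\end{document}
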